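# Uncertainty quantification for arbitrary partitions in the planted multi-section model, without posterior consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planted multi-section model with known edge probabilities $p,q$, where $p/q$ and $(1-p)/(1-q)$ stay bounded away from zero and infinity. The number of classes and their sizes are unknown and unrestricted. For an explicit prior we prove a theorem of Bernstein–von Mises type: the posterior law of the partition of any fixed number of randomly chosen vertices merges with its law under the oracle posterior, which knows the class sizes. The convergence is uniform over all partitions, provided that $n(p-q)^2/(p(1-p))$ stays away from zero. It therefore holds for bounded-degree graphs below, at and above the recovery thresholds.

Consequently, a credible ball in the misclassification distance, centred at any equivariant estimator with a bounded number of classes, is an asymptotic confidence set after enlargement by $o(n)$ vertices. Up to $o(n)$, the smallest such ball is no larger than any ball of this kind that uses the class sizes and covers with probability tending to one. For Binder's distance we give finite-sample bounds that allow polynomially many classes. With the uniform prior on all partitions, coverage can tend to zero.

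## 1 Communities and their uncertainty

A clustering algorithm returns a partition of whatever graph it is given. Its user would like to know how much of that partition is wrong, or, as Abbe (2018) asks, whether the communities found are artefacts. A Bayesian answers with a credible ball around the estimate (Wade and Ghahramani, 2018). Yoo (2018) asked whether such balls have frequentist coverage.

For the stochastic block model with an unknown number of classes, van Waaij and Kleijn (2020) convert credible sets into confidence sets. They build on Kleijn (2021), and the two-class case is treated in Kleijn and van Waaij (2018, 2021). The method is to show that the posterior concentrates near the true partition, and to enlarge the credible set by the radius of concentration. It needs a strong signal and restrictions on the class sizes. In their examples with at most $L$ classes, all sizes lie within $n/(4L^2)$ of their mean, and $n(\sqrt p-\sqrt q)^2\ge48L^2\log L$ is required. When degrees are bounded, the enlargement is a positive fraction of the vertices.

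Much more is known about estimation. There are minimax rates for a diverging signal (Zhang and Zhou, 2016; Gao et al., 2017), optimal recovery for two balanced classes and a large bounded signal (Mossel, Neeman and Sly, 2016), and recovery without knowledge of the parameters or with arbitrary class sizes (Abbe and Sandon, 2015; Gösgens and Dreveton, 2025). Ancell, Witten and Kessler (2025) and Auerbach, Auerbach and McKenzie (2026) give confidence intervals for edge densities of selected groups. These results do not provide confidence sets for the partition.

Here we drop posterior concentration altogether. We compare the posterior with an *oracle posterior* that knows the true class sizes. The oracle has exact frequentist coverage by symmetry, however diffuse it is. The task is to show that the two posteriors agree.

**Outline of the results.** Throughout, $p$ and $q$ are known and comparable (Assumption 2.1), and $I=(p-q)^2/(p(1-p))$. For the prior $\Pi^*$ of Example 3.4 we prove the following, uniformly over all true partitions $\theta_0$.

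1. If $nI$ is bounded away from zero, the two posteriors give asymptotically the same law, in total variation, to the partition of $k$ random vertices, for every fixed $k$ (Theorem 4.1).
2. Under the same condition, let $\hat\theta$ be an equivariant estimator with at most $L$ classes, $L$ fixed. Let $\hat r$ be the radius of the $(1-\alpha)$-credible ball around $\hat\theta$ in the misclassification distance $d_H$. Then
$$P_{\theta_0}\big(d_H(\theta_0,\hat\theta)\le\hat r+o(n)\big)\ge1-\alpha-o(1).$$
The smallest credible ball is competitive with procedures that know the class sizes (Theorem 5.3).
3. For Binder's distance, suppose that at most a fraction $1/\kappa$ of all pairs lie within a class, and at most $2/\kappa$ do so for the centre. The same conclusions hold with enlargement $o(n^2/\kappa)$ as soon as $n^2I\gg\kappa^3\log^4n$ (Theorem 5.4). The choice $\kappa=1$ imposes nothing on the partition or the centre.

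No critical values of the signal are excluded, and we never need to know where the thresholds lie. To our knowledge these are the first coverage results of this generality for partitions.

There are limitations. We treat balls, not arbitrary credible sets. The enlargement is negligible relative to the radius when a positive fraction of the vertices is misclassified, but it may exceed the radius near exact recovery. We make no claim about computation.

Several ideas are borrowed. Comparison with a permutation oracle comes from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). Bounding predictive risk by prior mass follows Barron (1998), and Acharya et al. (2017) exploit the scarcity of integer partitions in a related way. Mossel, Sly and Sohn (2024) differentiate an expected log-likelihood ratio in the signal strength to study block models away from the critical point. Weak side information and marginals at random vertices are standard tools for spin systems (Montanari, 2008; Coja-Oghlan and Perkins, 2019). Bernstein–von Mises theorems in a weak topology are due to Castillo and Nickl (2013).

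Section 2 describes the model. Section 3 compares posterior means, and Section 4 passes from means to distributions. Sections 5 and 6 treat coverage and testing. Two longer calculations are in the appendices.

## 2 The model and its oracle

Let $\Theta_n$ be the set of all partitions of $\{1,\dots,n\}$, $n\ge3$, and let $M=\binom n2$. For a pair $e$ of vertices, put $\theta_e=1$ if $e$ lies within a class of $\theta$, and $\theta_e=0$ otherwise. Thus $\theta\in\{0,1\}^M$, and we write $N(\theta)=\sum_e\theta_e$. Under $P_\theta$ the edge indicators $X_e$ are independent, with success probabilities
$$Q_e(\theta)=q+(p-q)\theta_e .$$
We write $Pf$ for the expectation of $f$ under $P$.

**Assumption 2.1.** The probabilities $p\ne q$ in $(0,1)$ are known and may depend on $n$. Both $p/q$ and $(1-p)/(1-q)$ lie in $[1/\Lambda,\Lambda]$.

This assumption is in force everywhere. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\Lambda$. A subscript marks further dependence. Put
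$$I=\frac{(p-q)^2}{p(1-p)},\qquad \lambda=\log\frac{p(1-q)}{q(1-p)}=\int_q^p\frac{dx}{x(1-x)} .$$
For $x$ between $p$ and $q$ we have $x(1-x)\asymp p(1-p)$. Hence
$$\frac{|p-q|}{x(1-x)}\asymp|\lambda|\le C,\qquad \lambda^2x(1-x)\asymp I\le C|p-q| . \tag{1}$$

We use two distances. The *misclassification distance* $d_H(\theta,\zeta)$ is $n$ minus the largest total overlap of a matching between the classes of $\theta$ and those of $\zeta$. *Binder's distance* is
$$d_B(\theta,\zeta)=\sum_e|\theta_e-\zeta_e|=N(\theta)+N(\zeta)-2\langle\theta,\zeta\rangle .$$
These are the quantities $m_n$ and $|D_{1,n}\cup D_{2,n}|$ of van Waaij and Kleijn (2020).

All priors $\Pi$ are invariant under permutations of the vertices. An estimator $\hat\theta(X)$ may use independent randomisation. It is *equivariant* if $\hat\theta(\sigma X)$ has the law of $\sigma\hat\theta(X)$ for every permutation $\sigma$. Any algorithm becomes equivariant if the vertices are shuffled at random before it is run.

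**Definition 2.2.** Let $\Theta_{\mathbf m}$ be the set of partitions with the same class sizes $\mathbf m$ as the true partition $\theta_0$. Let $\Pi_0$ be uniform on $\Theta_{\mathbf m}$. The *oracle posterior* is $\Pi_0(\cdot\mid X)$. We write $P_0$ for the joint law of parameter and data when $\theta\sim\Pi_0$.

Let $\hat\theta$ be equivariant, and let $E$ be a permutation-invariant set of triples $(\theta,X,\hat\theta)$. Its probability is the same for all $\theta\in\Theta_{\mathbf m}$. Averaging over $\Theta_{\mathbf m}$ and applying Bayes's rule gives
$$P_{\theta_0}\big((\theta_0,X,\hat\theta)\in E\big)=P_0\,\Pi_0\big(\theta:(\theta,X,\hat\theta)\in E\bigm| X\big). \tag{2}$$
Likewise, invariant functions of $X$ have the same law under $P_0$ and $P_{\theta_0}$.

## 3 Prior mass and co-clustering probabilities

The proofs use a fictitious extra observation $Y_s=s\theta+\sqrt s\,W$, where $W$ is an independent standard normal vector in $\mathbb R^M$. For $s=0$ there is no extra observation. Let $g_s$ and $g_{0,s}$ be the marginal densities of $(X,Y_s)$ under the priors $\Pi$ and $\Pi_0$.

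**Definition 3.1.** The *redundancy* of $\Pi$ at $\theta_0$ is
$$R=1+\log\int g_{0,I}^2/g_I .$$

Always $R\ge1$. Since $g_s\ge\Pi(\Theta_{\mathbf m})g_{0,s}$, we have
$$R\le1-\log\Pi(\Theta_{\mathbf m}). \tag{3}$$
For $s\le I$, the observation $Y_s$ is a randomised function of $Y_I$. By data processing, $\int g_{0,s}^2/g_s\le e^{R-1}$.

Given a number $V>0$ with $N(\theta_0)\le V\le M$, define
$$\varepsilon=\frac{R}{\sqrt{VI}},\qquad \varepsilon'=\frac1V\sqrt{\frac{RM}{I}} . \tag{4}$$
For $V=M$ we have $\varepsilon'\le\varepsilon$.

**Proposition 3.2.** *Suppose that $\varepsilon\le1$ and $0\le s\le I$. Let $a$ and $b$ be the means of $\theta$ under $\Pi_0(\cdot\mid X,Y_s)$ and $\Pi(\cdot\mid X,Y_s)$. Then*
$$P_0\int|N(\theta)-N(\theta_0)|\,d\Pi(\theta\mid X,Y_s)\le C\varepsilon'V . \tag{5}$$
*If, in addition, $\varepsilon'\le1$ or $\Pi(N(\theta)\le V)=1$, then*
$$P_0\|a-b\|^2\le C\varepsilon V . \tag{6}$$

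*Proof.* Since $R\ge1$ and $\varepsilon\le1$, we have $1\le R\le VI\le MI$. Put $u=\log(g_{0,s}/g_s)(X,Y_s)$. From $P_0e^u\le e^{R-1}$ and $P_0e^{-u}\le1$ we obtain $P_0u\le R$ and $P_0u^2\le CR^2$.

Let $P_\Pi$ be the joint law of $(\theta,X,Y_s)$ when $\theta\sim\Pi$, and let $d\nu=e^u\,dP_\Pi$. Under $\nu$, the data are drawn from $P_0$ and then $\theta$ is drawn from $\Pi(\cdot\mid X,Y_s)$. Jensen's inequality, applied to $f-u$, gives
$$\nu f\le P_0u+\log P_\Pi e^f\le R+\log P_\Pi e^f . \tag{7}$$
We also use an elementary bound. A sum of independent centred variables, bounded by $B$ and of total variance $\sigma^2$, has moment generating function at most $e^{\tau^2\sigma^2}$ for $|\tau|\le1/B$.

*The number of pairs.* Let $\xi(\theta,X)=\sum_e(X_e-Q_e(\theta))/(p-q)$. By (1), under $P_\theta$ its terms are bounded by $C/I$ and its variance is at most $CM/I$. Apply (7) to $f=\tau|\xi|$ with $\tau=c\sqrt{RI/M}\le cI$. This gives
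$$\nu|\xi|\le\frac{R+\log2}{\tau}+\frac{C\tau M}{I}\le C\sqrt{RM/I}.$$
The difference $\xi(\theta_0,X)-\xi(\theta,X)$ equals $N(\theta)-N(\theta_0)$, and $P_0|\xi(\theta_0,X)|\le C\sqrt{M/I}$. This proves (5). Under either additional hypothesis it follows that $\nu N(\theta)\le CV$.

*Two bounds for a score.* Define
$$S(\theta,X)=\frac{p-q}{p(1-p)}\sum_e\theta_e(X_e-p).$$
Under $P_\theta$ it is a sum of independent, centred, bounded terms, with variance $IN(\theta)$. The Cauchy–Schwarz inequality gives $P_0[uS]\le CR\sqrt{VI}$. Applying (7) to $f=-\tau S-\tau^2IN(\theta)$, with $\tau=c/\sqrt{VI}$, gives
$$-\nu S\le R/\tau+\tau I\,\nu N(\theta)\le CR\sqrt{VI}.$$
Therefore
$$P_0[uS]-\nu S\le CR\sqrt{VI}. \tag{8}$$

*Evaluation of the left side.* Let $Z_e$ consist of $Y_s$ and all edge indicators except $X_e$. Put
$$a_e^-=\Pi_0(\theta_e=1\mid Z_e),\qquad b_e^-=\Pi(\theta_e=1\mid Z_e).$$
The two predictive probabilities of $X_e=1$ given $Z_e$ are $x_e=q+(p-q)a_e^-$ and $y_e=q+(p-q)b_e^-$.

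Changing $X_e$ from $0$ to $1$ increases $u$ by $\operatorname{logit}x_e-\operatorname{logit}y_e$. Conditioning first on $(\theta,Z_e)$ and then on $Z_e$ yields
$$P_0[uS]=\sum_eP_0\big[(x_e-q)(\operatorname{logit}x_e-\operatorname{logit}y_e)\big].$$
By Bayes's rule, the mean of the $e$-th term of $S$ under $\Pi(\cdot\mid X,Y_s)$ is $(y_e-q)(X_e-y_e)/(y_e(1-y_e))$. Hence
$$\nu S=\sum_eP_0\Big[(y_e-q)\frac{x_e-y_e}{y_e(1-y_e)}\Big].$$

Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws, and put
$$\varphi_e(t)=\mathrm{kl}\big(q+t(x_e-q),\,q+t(y_e-q)\big).$$
The two formulas above say that $P_0[uS]-\nu S=\sum_eP_0\varphi_e'(1)$. The function $\varphi_e$ is convex and vanishes at zero, so
$$\varphi_e'(1)\ge\varphi_e(1)=\int_{y_e}^{x_e}\frac{x_e-z}{z(1-z)}\,dz\ge cI(a_e^--b_e^-)^2 .$$
With (8), this gives $\sum_eP_0(a_e^--b_e^-)^2\le C\varepsilon V$.

Finally, $a_e$ and $b_e$ arise from $a_e^-$ and $b_e^-$ by the same Bayes update with $X_e$. Its likelihood ratio lies in $[1/\Lambda,\Lambda]$, so the update is $\Lambda$-Lipschitz. This proves (6). □

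### 3.1 Examples: priors

**Example 3.3** *(Chinese restaurant prior).* Let $\theta$ be the cycle partition of a uniform random permutation. If $\theta_0$ has $\ell$ classes, of which $\ell_j$ have size $j$, then
$$\Pi(\Theta_{\mathbf m})=\prod_j\big(j^{\ell_j}\ell_j!\big)^{-1}\ge n^{-\ell}.$$
So $R\le1+\ell\log n$. For $V=M$ and $nI$ bounded away from zero, $\varepsilon\to0$ whenever $\ell=o(\sqrt n/\log n)$, whatever the class sizes. □

**Example 3.4** *(A prior for all partitions).* Define $\Pi^*$ in three steps.

1. Draw $j$ uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$.
2. Draw the class sizes uniformly from the integer partitions of $n$ with exactly $j$ parts larger than one.
3. Draw a uniform partition with these sizes.

Appendix A shows that, for every $\theta_0\in\Theta_n$,
$$R\le C\big[(n^2I\log^2n)^{1/3}+\log n\big]. \tag{9}$$
Write $\kappa=M/V$. Substitution in (4) gives
$$\varepsilon+\varepsilon'\le C\eta^{1/6}\qquad\text{whenever}\qquad\eta:=\frac{\kappa^3\log^4n}{n^2I}\le1. \tag{10}$$
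□

## 4 Posterior convergence to the oracle posterior

Agreement of means does not control the quantiles that define credible balls. We now compare the distributions themselves.

For a $k$-tuple $v$ of distinct vertices, let $\theta|_v$ be the partition that $\theta$ induces on $v$. Let $D_k(X)$ be the average, over all such $v$, of the total variation distance between the laws of $\theta|_v$ under $\Pi(\cdot\mid X)$ and $\Pi_0(\cdot\mid X)$.

**Theorem 4.1.** *Let $2\le k\le n/2$, $J=1+1/(nI)$ and $\varepsilon=R/\sqrt{MI}$. For every $\theta_0\in\Theta_n$,*
$$P_{\theta_0}D_k\le C_kJ^{k/2}\varepsilon^{1/4}.$$
*In particular, for the prior $\Pi^*$ and $nI\ge c_0>0$,*
$$\sup_{\theta_0\in\Theta_n}P_{\theta_0}D_k\le C_{k,c_0}\Big(\frac{\log^4n}{n}\Big)^{1/24}.$$

The proof has two ingredients. Higher marginals of the posterior are derivatives of lower ones with respect to the data. Moreover, a small function with bounded higher derivatives has small first derivatives on average.

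*Proof.* We may assume $\varepsilon\le1$. For a set $F$ of pairs, let $a_F$ and $b_F$ be the probabilities, under $\Pi_0(\cdot\mid X)$ and $\Pi(\cdot\mid X)$, that $\theta_e=1$ for all $e\in F$. Put $h_F=a_F-b_F$. Norms are those of $L^2(P_{\theta_0})$. Note that $P_{\theta_0}$ is a product measure.

*Step 1: bounded derivatives.* Let $\partial_eh$ be the value of $h$ at $X_e=1$ minus its value at $X_e=0$. Put $\nabla_eh=(X_e-Q_e(\theta_0))\,\partial_eh$. For a set $T$ of pairs, $\partial_T$ and $\nabla_T$ denote the corresponding products of operators.

Both posteriors are proportional to $e^{\lambda\langle X,\theta\rangle}$ times a function of $\theta$. So $a_F$ and $b_F$ extend smoothly to real arguments. A mixed derivative of order $j$ is $\lambda^j$ times a joint cumulant of $j+1$ indicator variables. Hence $|\partial_Th_F|\le C_j|\lambda|^j$ when $|T|=j$, and (1) gives
$$\|\nabla_Th_F\|^2\le C_jI^j . \tag{11}$$

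*Step 2: interpolation.* Let $h=h_F$, and let $B$ be a set of between $n/2$ and $n$ pairs. Write $h=\sum_Uh^{(U)}$ for the orthogonal Hoeffding decomposition, indexed by sets $U$ of pairs (O'Donnell, 2014, Chapter 8). It satisfies $\nabla_Th=\sum_{U\supseteq T}h^{(U)}$. For an integer $r\ge2$, Hölder's inequality gives
$$\sum_{e\in B}\|\nabla_eh\|^2=\sum_U|U\cap B|\,\|h^{(U)}\|^2\le\|h\|^{2-2/r}\Big(\sum_U|U\cap B|^r\,\|h^{(U)}\|^2\Big)^{1/r}.$$
For integers $x\ge0$ we have $x^r\le r^r\sum_{j=1}^r\binom xj$. By (11), the last sum is therefore at most
$$r^r\sum_{j=1}^r\ \sum_{T\subseteq B,\,|T|=j}\|\nabla_Th\|^2\le C_r\big(nI+(nI)^r\big).$$
Consequently
$$\frac1{|B|}\sum_{e\in B}\frac{\|\nabla_eh_F\|^2}{I}\le C_rJ\,\|h_F\|^{2-2/r}. \tag{12}$$

*Step 3: adding a pair.* Let $X^e$ be $X$ with the entry $e$ flipped. The flip multiplies the likelihood by a constant times $1+\gamma\theta_e$, where $\gamma=e^{\pm\lambda}-1$ and so $|\gamma|\asymp|\lambda|$. Thus
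$$b_F(X^e)\big(1+\gamma b_{\{e\}}(X)\big)=b_F(X)+\gamma\,b_{F\cup\{e\}}(X),$$
that is,
$$b_{F\cup\{e\}}(X)=b_F(X^e)\,b_{\{e\}}(X)+\frac{b_F(X^e)-b_F(X)}{\gamma}.$$
The same identity holds for $a$. Subtracting, and using $|\lambda|\le C$, we find
$$|h_{F\cup\{e\}}|\le|h_F|+|h_{\{e\}}|+C|\partial_eh_F|/|\lambda| .$$
By (1), this implies
$$\|h_{F\cup\{e\}}\|^2\le C\big(\|h_F\|^2+\|h_{\{e\}}\|^2+\|\nabla_eh_F\|^2/I\big). \tag{13}$$

*Step 4: induction over forests.* A forest on $\{1,\dots,k\}$ and a tuple $v$ determine a set $F$ of pairs. Average $\|h_F\|^2$ over $v$, and let $\omega_j$ be the largest such average among forests with $j$ edges. Proposition 3.2, with $V=M$ and $s=0$, gives $\omega_1\le C\varepsilon$.

A forest with $j+1$ edges has a leaf. After renumbering, the leaf is $k$ and its neighbour is $k-1$. Write the corresponding set of pairs as $F\cup\{e\}$, with $e=\{v_{k-1},v_k\}$. Given $v_1,\dots,v_{k-1}$, the set $F$ is fixed and $e$ is uniform on a set $B$ of $n-k+1$ pairs. Combine (12), (13), Jensen's inequality and $\omega_j\le1$ to obtain
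$$\omega_{j+1}\le C_r\big(\omega_1+J\omega_j^{1-1/r}\big).$$
Take $r=2k$. Since $(1-1/r)^k\ge1/2$, induction gives $\omega_j\le C_kJ^k\varepsilon^{1/2}$ for all $j\le k-1$.

For a partition $\pi$ of $\{1,\dots,k\}$, the event that $\theta|_v$ is at least as coarse as $\pi$ has probabilities $a_F$ and $b_F$, where $F$ is a forest spanning the classes of $\pi$. By Möbius inversion, the total variation distance at $v$ is at most $C_k\sum_F|h_F|$, with the sum over forests. Averaging over $v$ proves the first assertion. The second follows from (10) with $\kappa=1$. □

When all classes are small, a bounded number of random vertices falls into distinct classes, and Theorem 4.1 says little. The next result works at the scale $V$. Let $G_s=N(0,s^{-1}\mathrm{Id})$ on $\mathbb R^M$.

**Theorem 4.2.** *Suppose that $\varepsilon\le1$, and that $\varepsilon'\le1$ or $\Pi(N(\theta)\le V)=1$. Then for $0<s\le I$,*
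$$P_{\theta_0}\,\mathrm{KL}\big(\Pi_0(\cdot\mid X)*G_s,\ \Pi(\cdot\mid X)*G_s\big)\le C\,sV\varepsilon .$$

*Proof.* We use the mismatched estimation identity of Verdú (2010). For finitely supported priors $\mu_0,\mu$ on $\mathbb R^M$,
$$\mathrm{KL}(\mu_0*G_s,\mu*G_s)=\frac12\int_0^sE_{\mu_0}\big\|E_{\mu_0}[\theta\mid Y_t]-E_\mu[\theta\mid Y_t]\big\|^2\,dt .$$
(This is Girsanov's formula for Brownian motion with drift $\theta$, whose endpoint $Y_s$ is sufficient.) Apply it to the two posteriors given $X$, take the $P_0$-expectation, and use (6) for each $t$. □

So at any fixed value of $sV$, the smoothed posteriors merge when $R=o(\sqrt{VI})$, under the stated side condition. Appendix B shows that $o$ cannot be replaced by $O$.

## 5 Coverage of credible balls with examples

Let $d$ be a permutation-invariant distance and $\mathcal C\subseteq\Theta_n$ an invariant set of allowed centres.

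**Definition 5.1.** The two posteriors are *$(w,\delta)$-close* for $(d,\mathcal C)$ if there is a function $D(X)\ge0$ with $P_0D\le\delta$ such that, for all $\zeta\in\mathcal C$ and $r\in\mathbb R$,
$$\Pi_0\big(d(\theta,\zeta)>r+w\mid X\big)\le\Pi\big(d(\theta,\zeta)>r\mid X\big)+D(X),$$
and the same inequality holds with $\Pi$ and $\Pi_0$ interchanged.

Fix $\alpha\in(0,1)$. For a centre $\zeta$, let $\hat r(\zeta)$ be the smallest $r$ with $\Pi(d(\theta,\zeta)\le r\mid X)\ge1-\alpha$. Put $r^*=\min_{\zeta\in\mathcal C}\hat r(\zeta)$.

**Lemma 5.2.** *Suppose that the posteriors are $(w,\delta)$-close. Let $\hat\theta$ be an equivariant estimator with values in $\mathcal C$, and put $\hat r=\hat r(\hat\theta)$. Then:*

*(i) $P_{\theta_0}\big(d(\theta_0,\hat\theta)\le\hat r+w\big)\ge1-\alpha-\delta$.*

*(ii) $P_{\theta_0}\big(d(\theta_0,\hat\theta)<\hat r-w\big)\le1-\alpha+\delta$.*

*(iii) If some estimator $\tilde\theta$ with values in $\mathcal C$, which may depend on $\mathbf m$, satisfies $\max_{\theta\in\Theta_{\mathbf m}}P_\theta(d(\theta,\tilde\theta)>r)\le\beta$, then*
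$$P_{\theta_0}(r^*>r+w)\le(\beta+\delta)/\alpha .$$

*Proof.* By closeness, $\Pi_0(d(\theta,\hat\theta)>\hat r+w\mid X)\le\alpha+D$. Identity (2) gives (i).

For $r<\hat r$ we have $\Pi(d(\theta,\hat\theta)>r\mid X)>\alpha$, and hence $\Pi_0(d(\theta,\hat\theta)>r-w\mid X)\ge\alpha-D$. Let $r\uparrow\hat r$ and apply (2) to obtain (ii).

For (iii), closeness gives $P_0\Pi(d(\theta,\tilde\theta)>r+w\mid X)\le\beta+\delta$. On the event $r^*>r+w$, this posterior probability exceeds $\alpha$. Apply Markov's inequality and the invariance of $r^*$. □

Thus the enlarged ball covers, and the radius cannot be reduced by more than $w$ without coverage falling to the nominal level or below, up to $\delta$. The centre of the smallest credible ball, with ties broken at random, is equivariant. So this one ball satisfies both (i) and (iii).

**Theorem 5.3.** *Fix $L\ge1$ and $c_0>0$, and use the prior $\Pi^*$. Let $\mathcal C$ consist of the partitions with at most $L$ classes. There is a sequence $\delta_n\to0$, depending only on $\Lambda$, $L$ and $c_0$, with the following property. Whenever $nI\ge c_0$, the posteriors are $(\delta_nn,\delta_n)$-close for $(d_H,\mathcal C)$, for every $\theta_0\in\Theta_n$. In particular, (i)–(iii) hold with $w=\delta_nn$ and $\delta=\delta_n$.*

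*For any other invariant prior, the same holds for some $\delta_n\to0$ along sequences with $nI\ge c_0$ and $R=o(\sqrt{MI})$.*

The bound $L$ concerns the centre only. The true partition is arbitrary.

*Proof.* Fix $\delta\in(0,1)$ and $k=\lceil L/\delta^4\rceil$, and let $v$ be a uniform $k$-tuple of distinct vertices. For given $\theta$ and $\zeta\in\mathcal C$, consider the cells formed by intersecting a class of $\theta$ with a class of $\zeta$. Let $f$ be the vector of their relative sizes, and $f_v$ the vector of their relative frequencies in $v$. Then $E_v\|f_v-f\|^2\le1/k$.

Put $\tilde d=(n/k)\,d_H(\theta|_v,\zeta|_v)$. A matching uses at most $L$ cells, so
$$|\tilde d-d_H(\theta,\zeta)|\le n\sqrt L\,\|f_v-f\| .$$
By Markov's inequality, this error exceeds $\delta n$ with probability at most $\delta$, for every $\theta$.

Given $X$ and $\zeta$, the variable $\tilde d$ is a function of $(v,\theta|_v)$. Its laws under the two posteriors are therefore within $D_k(X)$ in total variation. Passing from $d_H$ to $\tilde d$, changing the posterior, and passing back proves Definition 5.1 with $w=2\delta n$ and $D=2\delta+D_k$. By Theorem 4.1, the posteriors are
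$$\big(2\delta n,\ 2\delta+C_kJ^{k/2}\varepsilon^{1/4}\big)\text{-close}$$
for $n\ge2k$. Let $\delta$ decrease to zero sufficiently slowly. □

The proof applies to any bounded loss that can be estimated uniformly from a bounded sample of vertices. One example is the variation of information, provided that the truth, the centre and all partitions in the support of the prior have at most $L$ classes.

**Theorem 5.4.** *Let $N(\theta_0)\le V\le M$, $\mathcal C=\{\zeta:N(\zeta)\le2V\}$ and $\delta=(\varepsilon+\varepsilon')^{1/5}$. For every invariant prior, the posteriors are $(6\delta V,C\delta)$-close for $(d_B,\mathcal C)$. For the prior $\Pi^*$ they are $(C\eta^{1/30}V,C\eta^{1/30})$-close, where $\eta=\kappa^3\log^4n/(n^2I)$ and $\kappa=M/V$.*

A centre outside $\mathcal C$ is farther from $\theta_0$ than the partition into singletons, so little is lost by excluding it.

*Proof.* We may assume $\delta\le1$. Take $s=\delta^{-3}/V$. Since $\delta^5\ge\varepsilon\ge(VI)^{-1/2}$ and $VI\ge1$, we have $s\le I$. Let $D'(X)$ be the total variation distance between the two smoothed posteriors of Theorem 4.2. That theorem and Pinsker's inequality give
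$$P_0D'\le C\sqrt{\delta^{-3}\varepsilon}\le C\delta .$$
Put $D''(X)=\Pi(|N(\theta)-N(\theta_0)|>\delta V\mid X)$. By (5), $P_0D''\le C\delta$.

For $\zeta\in\mathcal C$, define
$$\tilde d=N(\theta_0)+N(\zeta)-2\langle\theta+W/\sqrt s,\ \zeta\rangle .$$
Its laws under the two posteriors are within $D'$ in total variation. The noise $\langle W,\zeta\rangle/\sqrt s$ has variance at most $2\delta^3V^2$, so its absolute value exceeds $\delta V$ with probability at most $2\delta$. Under either posterior, therefore,
$$|\tilde d-d_B(\theta,\zeta)|\le3\delta V$$
outside an event of probability at most $2\delta+D''$. This proves Definition 5.1 with $w=6\delta V$ and $D=D'+2D''+4\delta$. The last assertion follows from (10). □

### 5.1 Examples: the phases of sparsity

**Example 5.5** *(Kesten–Stigum phase).* Let $p=c_1/n$ and $q=c_2/n$, for any positive constants $c_1\ne c_2$. Then $nI\to(c_1-c_2)^2/c_1$, and Theorem 5.3 applies to every true partition. No lower bound on $|c_1-c_2|$ is needed. □

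**Example 5.6** *(Many classes).* Suppose that $\theta_0$ has $\ell$ classes of comparable size, and take $\kappa\asymp\ell$. With the prior $\Pi^*$, Theorem 5.4 gives an enlargement $o(n^2/\ell)$ in each of these cases:

- $nI\ge c\ell$ and $\ell=o(\sqrt n/\log^2n)$;
- the Chernoff–Hellinger phase $nI\asymp\log n$, with $\ell=o(n^{1/3}/\log n)$;
- the dense phase $I\asymp1$, with $\ell=o(n^{2/3}/\log^{4/3}n)$. □

**Example 5.7** *(Very weak signals).* For $V=M$, Theorem 5.4 covers all partitions and all centres when $n^2I\gg\log^4n$. Up to the logarithm, this cannot be improved. If $n^2I\to0$, the laws of $X$ under the one-class partition and under the partition into singletons merge in total variation. These partitions are at distance $M$. For $\alpha<1/2$, no ball can cover both at level $1-\alpha$ and also have radius $o(M)$ with probability tending to one, as (i) and (iii) would require. □

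**Example 5.8** *(Failure of the uniform prior).* In the setting of Example 5.5, let $\Pi$ be uniform on all of $\Theta_n$, and let $\theta_0$ have two equal classes.

The Bell numbers satisfy $\log|\Theta_n|\sim n\log n$. For fixed $t\in(0,1)$, the set $A$ of partitions with a class of size at least $tn$ therefore has
$$\Pi(A)\le2^n|\Theta_{\lfloor(1-t)n\rfloor}|/|\Theta_n|=e^{-(t+o(1))n\log n}.$$
By convexity, $P_0u\le CMI=O(n)$ for $s=0$. The first inequality in (7), with $f=1_A\log(1/\Pi(A))$, gives $P_{\theta_0}\Pi(A\mid X)\to0$.

So the posterior concentrates on partitions with $N(\theta)=o(n^2)$. The smallest credible $d_B$-ball then has radius $o(n^2)$ and contains only such partitions, whereas $N(\theta_0)\sim n^2/4$. Its coverage tends to zero, even after enlargement by $o(n^2)$. □

## 6 Testing the output of an algorithm with posterior odds

To decide whether an estimate $\hat\theta$ is meaningful, fix a tolerance $t$ and form the posterior odds
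$$F_n=\frac{\Pi(d(\theta,\hat\theta)\le t\mid X)}{\Pi(d(\theta,\hat\theta)>t\mid X)} .$$
The hypothesis is selected by the same graph on which it is tested. The odds are nevertheless valid in the frequentist sense, up to the margin $w$.

**Theorem 6.1.** *Suppose that the posteriors are $(w,\delta)$-close for $(d,\mathcal C)$, and that $\hat\theta$ is equivariant with values in $\mathcal C$. For every $r>0$,*
$$P_{\theta_0}\big(F_n>r\ \text{ and }\ d(\theta_0,\hat\theta)>t+w\big)\le\frac1{1+r}+\delta .$$
*If $P_{\theta_0}(d(\theta_0,\hat\theta)>t-w)\le\beta$, then $P_{\theta_0}(F_n\le r)\le(1+r)(\beta+\delta)$.*

*Proof.* The event $F_n>r$ means that $\Pi(d(\theta,\hat\theta)>t\mid X)<1/(1+r)$. On this event,
$$\Pi_0(d(\theta,\hat\theta)>t+w\mid X)\le\frac1{1+r}+D,$$
and (2) gives the first bound. Under the second hypothesis, closeness and (2) give $P_{\theta_0}\Pi(d(\theta,\hat\theta)>t\mid X)\le\beta+\delta$. Markov's inequality completes the proof. □

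With Theorem 5.3, this gives a test of whether a given algorithm misclassifies at most a prescribed fraction of the vertices. It applies throughout the Kesten–Stigum phase and needs no splitting of the data.

## Appendix A. The redundancy of $\Pi^*$

We first show that small classes cost little.

**Lemma A.1.** *Let $t\ge1$ be an integer with $tI\le1$, and let $0\le z\le CI$. Let $\theta,\theta'$ be independent uniform relabellings of a partition of $n'$ vertices whose classes have size at most $t$. Then*
$$\log E(1+z)^{\langle\theta,\theta'\rangle}\le CIt^2 .$$

*Proof.* Put $y=e^3zt^2e^{zt/2}$, so that $y\le CIt^2$. If $n'\le2y$, then $\langle\theta,\theta'\rangle\le n't/2\le yt$, and the logarithm is at most $zyt\le Cy$.

Now let $n'>2y$ and fix $\theta$. Expanding the power gives
$$E(1+z)^{\langle\theta,\theta'\rangle}=\sum_Hz^{|H|}\,P(\theta'_e=1\text{ for all }e\in H),$$
where $H$ ranges over sets of pairs within the classes of $\theta$.

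Suppose that $H$ covers $j$ vertices and has $i$ components, so that $j\le2(j-i)$. There are at least $(n'/e)^j$ injections of these vertices into the vertex set. At most $n'^{\,i}t^{j-i}$ of them send each component into a single class. The probability above is thus at most $(e^2t/n')^{j-i}$.

This bound is multiplicative over components. So the logarithm of the sum is at most the sum of the corresponding weights over connected $H$.

There are at most $n't^{j-1}/j!$ sets of $j$ vertices within a class. On each of them, choosing a spanning tree and then the remaining pairs shows that
$$\sum_{H\text{ connected}}z^{|H|}\le j^{j-2}z^{j-1}(1+z)^{j(j-1)/2}\le j^{j-2}\big(ze^{zt/2}\big)^{j-1}.$$
Since $j^{j-2}/j!\le e^j$, the total weight is at most $en'\sum_{j\ge2}(y/n')^{j-1}\le2ey$. □

*Proof of (9).* The number of integer partitions of $n$ is at most $e^{3\sqrt n}$. By (3), $R\le1+\log n+3\sqrt n$. This proves (9) when $I\ge(n\log n)^{-1/2}$.

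Otherwise put $t=\lfloor(n\log n/I)^{1/3}\rfloor$, so that $t\ge1$ and $tI\le1$. For a partition $\theta$, let $\bar\theta$ be obtained by breaking every class of size at most $t$ into singletons. Then $\bar\theta_0$ has at most $n/t$ classes that are not singletons. Its size vector therefore has prior mass at least $n^{-1-n/t}$.

Let $f_\theta$ be the density of $(X,Y_I)$ given $\theta$, and let $\bar g=Ef_{\bar\theta}$ for $\theta\sim\Pi_0$. Then $g_I\ge n^{-1-n/t}\,\bar g$. By joint convexity of $(x,y)\mapsto x^2/y$,
$$\int\frac{g_{0,I}^2}{\bar g}\le E\int\frac{(E[f_\theta\mid\bar\theta])^2}{f_{\bar\theta}}=E\int\frac{f_\theta f_{\theta'}}{f_{\bar\theta}},$$
where $\theta$ and $\theta'$ are conditionally independent copies given $\bar\theta$.

The last integral factorises over pairs. A pair that lies within a small class of both $\theta$ and $\theta'$ contributes
$$1+z=e^I\Big(1+\frac{(p-q)^2}{q(1-q)}\Big),$$
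where $z\le CI$. Every other pair contributes one. Given $\bar\theta$, the small classes are placed uniformly on the vertices outside the large classes, so Lemma A.1 applies. We obtain
$$R\le1+(1+n/t)\log n+CIt^2,$$
which gives (9). □

## Appendix B. Sharpness of the square-root condition

The example is a single planted class at its critical size. The first-moment argument is of the kind used for hidden communities by Hajek, Wu and Xu (2017).

**Proposition B.1.** *Fix $p>q$ and $\beta>0$. There are sequences of graph sizes, true partitions $\theta_0$ and invariant priors, with $V=N(\theta_0)$, $\Pi(N(\theta)\le V)=1$ and $R=O(\sqrt{VI})$, for which the following holds. On events of probability at least $1-\beta$, the oracle posterior concentrates at $\theta_0$, while the posterior concentrates at the partition into singletons.*

These two partitions are at Binder distance $V$. The divergence in Theorem 4.2 therefore does not tend to zero at any fixed value of $sV$.

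*Proof.* Constants here may depend on $p$ and $q$. Let $t\to\infty$ and $V=\binom t2$. For a large constant $K$, let $n$ be the smallest integer with
$$\log\binom nt\ge V\,\mathrm{kl}(p,q)-Kt .$$
Then $\log n\asymp t$, and equality holds up to $o(1)$. Let $\theta_0$ have one class $A_0$ of size $t$, and singletons otherwise. Give $\Pi_0$ prior weight $e^{-3Kt}$, and put the remaining mass on the partition into singletons. By (3), $R=O(t)=O(\sqrt{VI})$.

For a vertex set $A$, let $\mathcal L(A)$ be the likelihood ratio of $p$ against $q$ for the pairs within $A$. The variable
$$Z=\log\mathcal L(A_0)-\log\binom nt$$
has mean $Kt+o(1)$ and variance at most $Ct^2$. For large $K$, we thus have $t\le Z\le2Kt$ with probability at least $1-\beta/2$.

For $T\subset A_0$ of size $1\le j<t$, put $x_j=\binom j2/V$ and $j'=\min(j,t-j)$. The difference $\log\mathcal L(T)-x_j\log\mathcal L(A_0)$ is a centred sum of independent terms, whose squared ranges add up to at most $Ctj'$. There are at most $t^{j'}$ such sets. By Hoeffding's inequality, with probability tending to one, all of them satisfy
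$$\log\mathcal L(T)\le x_j\log\mathcal L(A_0)+Cj'\sqrt{t\log t}.$$

Condition on the edges within $A_0$, on these two events. For $|A|=t$, the conditional mean of $\mathcal L(A)$ is $\mathcal L(A\cap A_0)$. At most $\binom n{t-j}$ sets $A$ have a given intersection of size $j$. From $\log\binom nt=t\log n-\log t!+o(1)$ and $\log j!\le(j/t)\log t!$ we get
$$\log\binom n{t-j}\le\Big(1-\frac jt\Big)\log\binom nt+j'\log t+o(1).$$
Also $j/t-x_j=j(t-j)/(2V)$. Hence the sets with overlap $j$ contribute at most
$$\exp\big(-cj(t-j)+Cj'\sqrt{t\log t}\big)$$
to the conditional mean of $\sum_{A\ne A_0}\mathcal L(A)/\mathcal L(A_0)$. The sets disjoint from $A_0$ contribute at most $e^{-Z}\le e^{-t}$. Since $j(t-j)\ge j't/2$, the total tends to zero.

The oracle posterior therefore concentrates at $\theta_0$. Under $\Pi$, the posterior odds of $\Theta_{\mathbf m}$ against the partition into singletons are $(1+o_P(1))e^{Z-3Kt}$, which tend to zero. □
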